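# A SHORT PROOF OF THE WALTER–BLUM RATE FOR DELTA-SEQUENCE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Walter and Blum showed that a delta sequence of $(s,q)$ rate $m^{-\beta}$ estimates a density in the Sobolev space $W_p^{(s)}(J)$, $1/p+1/q=1$, with mean square error $O(n^{-2\beta/(1+2\beta)})$, uniformly on the interval $J$. We derive this theorem from a single estimate, that of the bias. The variance bound follows from it, so their Sobolev inequality and their $L^2$ estimate of the density both disappear. The proof covers every $s\ge1$, every $1\le p\le\infty$, and bounded as well as unbounded intervals. Their other two theorems also receive short proofs. The rate for sequences of Fejér type at a Lipschitz point of order $0<\lambda<1$ is obtained without assuming a bounded density. The criterion for asymptotic unbiasedness, for kernels of integral one which tend to zero uniformly and in $L^1$ away from the origin, is obtained without the Banach–Steinhaus theorem.

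*AMS 2020 subject classifications.* Primary 62G07; secondary 62G20, 41A25.

*Key words and phrases.* Density estimation, delta sequences, mean square rates, Sobolev spaces.

**1. Introduction.** The kernel estimators of Rosenblatt (1956) and Parzen (1962), the histogram, and the orthogonal series estimators are all sample averages of a function which approximates a point mass. Watson and Leadbetter (1964) studied the limiting bias and variance of such averages, and Wahba (1975) found optimal rates over Sobolev classes for several particular methods. Walter and Blum (1979) gave a common treatment of rates in terms of delta sequences, and Susarla and Walter (1981) carried these estimators to several variables.

The subject of this paper is the main result of Walter and Blum, Theorem 1 of [9]. Their proof is the only one known to us in the same generality. It rests on three estimates. The first is a Sobolev inequality, obtained by differentiating $f^p$, which shows that the density $f$ is bounded. The second controls the squared mean of the estimator through the $L^2$ norm of $f$. The third bounds the bias by integration by parts and Hölder's inequality.

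We show that the third suffices. It can be proved without any uniform bound on $f$ or its derivatives, because it is enough to approach each end of the interval along one sequence of points. Once it is known, $f$ differs by a bounded amount from the mean of a bounded estimator, and the variance bound is immediate.

The original proof is already brief, and the gain here consists in removing steps from it while supplying the argument at the endpoints, which it leaves implicit. The ingredients that remain are classical. Identity (2) below is Lagrange's identity for the $s$th derivative, which is the closed form of the integration by parts in [9]. The function $G_s$ is, up to sign, a Peano kernel (see Davis (1963), Chapter 3). The device of bounding a density by means of a bias estimate is used by Tsybakov (2009, proof of Theorem 1.1) for convolution kernels and Hölder classes, together with the usual bound of a variance by a second moment.

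Section 2 contains the definitions and Section 3 the proof. Sections 4 and 5, which are not needed for it, treat Theorems 2 and 3 of [9]. None of the proofs uses a result from the references.

**2. Delta sequences and their rates.** Let $J=(a,b)$, where $-\infty\le a<b\le\infty$, and let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on $J$. For an integer $s\ge1$ and $1\le p\le\infty$, we write $f\in W_p^{(s)}(J)$ if $f,\ldots,f^{(s-1)}$ are locally absolutely continuous and $f,\ldots,f^{(s)}$ belong to $L^p(J)$.

DEFINITION 1. Bounded measurable functions $\delta_1,\delta_2,\ldots$ on $J\times J$ form a *delta sequence* if $\int_J\delta_m(x,t)\phi(t)\,dt\to\phi(x)$ whenever $x\in J$ and $\phi\in C_c^\infty(J)$. The corresponding estimators are

$$\hat f_{n,m}(x)=\frac1n\sum_{i=1}^n\delta_m(x,X_i).\tag{1}$$

DEFINITION 2. Suppose that $\delta_m(x,\cdot)$ has successive indefinite integrals $\delta_m^{(-1)}(x,\cdot),\ldots,\delta_m^{(-s)}(x,\cdot)$, each tending to zero at $a$. Suppressing $m$ and $x$, put

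$$G_k(t)=\delta_m^{(-k)}(x,t)-\frac{(t-x)_+^{k-1}}{(k-1)!},\qquad k=1,\ldots,s,$$

where $(t-x)_+^0$ is the indicator of $t\ge x$. Let $1\le q\le\infty$ and $\beta>0$. The sequence has $(s,q)$ *rate* $m^{-\beta}$ if there are constants $C$ and $m_0$ such that, for all $x\in J$ and $m\ge m_0$,

(a) $\int_J\delta_m^2(x,t)\,dt\le Cm$;

(b) $\|G_s\|_q\le Cm^{-\beta}$;

(c) $\limsup_{t\uparrow b}|G_k(t)|\le Cm^{-\beta}$ for $k=1,\ldots,s$.

NOTE. These are conditions (i)–(v) of Definition 2 in [9]. The further restriction $\beta\le s+1/q-1$ made there will not be needed. The truncated power is printed in that definition with $x-t$ in place of $t-x$. This is a slip: the antiderivatives must vanish at $a$, and the computations in [9], such as its display (7), use the form given here.

**3. The rate for densities in Sobolev spaces.** We can now state and prove the main theorem.

THEOREM 1 (Walter and Blum). *Let $s\ge1$, $1\le p\le\infty$ and $1/p+1/q=1$. Suppose that the density $f$ belongs to $W_p^{(s)}(J)$ and that the delta sequence $\{\delta_m\}$ has $(s,q)$ rate $m^{-\beta}$. Then, with $m=[n^{1/(1+2\beta)}]$,*

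$$\sup_{x\in J}E[\hat f_{n,m}(x)-f(x)]^2=O\big(n^{-2\beta/(1+2\beta)}\big).$$

For the proof, put $S=|f|+\cdots+|f^{(s-1)}|$. This function does not tend to infinity at either end of $J$. At an infinite end this is because $S\in L^p$, and at a finite end it is because $f',\ldots,f^{(s)}$ are integrable nearby. So we may choose $a_j\downarrow a$ with $S(a_j)$ bounded, and $b_j\uparrow b$ with $S(b_j)\to L=\liminf_{t\uparrow b}S(t)<\infty$.

Fix $x\in J$ and $m\ge m_0$, and let

$$R=G_1f-G_2f'+\cdots+(-1)^{s-1}G_sf^{(s-1)}.$$

The Stieltjes measure $dG_1$ is $\delta_m(x,t)\,dt$ minus the unit mass at $x$, and $dG_k=G_{k-1}\,dt$ for $k\ge2$. The product rule applies because $f,\ldots,f^{(s-1)}$ are locally absolutely continuous. All but two terms cancel, leaving

$$dR=f\,dG_1+(-1)^{s-1}G_sf^{(s)}\,dt.\tag{2}$$

Integrate over $(a_j,b_j]$ and let $j\to\infty$. Every $G_k$ tends to zero at $a$, so $R(a_j)\to0$. By (c), $\limsup|R(b_j)|\le CLm^{-\beta}$. The integral of $f\,dG_1$ tends to the bias, since $\delta_m$ is bounded and $f$ is integrable. Hölder's inequality and (b) therefore give

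$$|E\delta_m(x,X_1)-f(x)|\le Bm^{-\beta},\qquad B=C\big(L+\|f^{(s)}\|_p\big).\tag{3}$$

The case $m=m_0$ of (3) shows that $f\le M=\sup|\delta_{m_0}|+B$ throughout $J$. Hence $E\delta_m^2(x,X_1)\le CMm$ by (a). A variance is at most a second moment, so

$$E[\hat f_{n,m}(x)-f(x)]^2\le CM\frac mn+B^2m^{-2\beta}.\tag{4}$$

The right side does not depend on $x$, and for $m=[n^{1/(1+2\beta)}]$ both terms are $O(n^{-2\beta/(1+2\beta)})$. This proves the theorem. ∎

REMARK (i). The bound (4) depends on $f$ only through $L+\|f^{(s)}\|_p$. If $b=\infty$ and $p<\infty$, then $L=0$, and only the highest derivative matters. If $p=\infty$, then $L\le\sum_{k<s}\|f^{(k)}\|_\infty$. If $b$ is finite, then for any fixed $0<\ell<b-a$,

$$L\le\frac1\ell\int_{b-\ell}^bS+\sum_{k=1}^s\int_{b-\ell}^b|f^{(k)}|.$$

In each case $L$ is at most a fixed multiple of the Sobolev norm. Thus the uniformity over bounded sets of densities in $W_p^{(s)}(J)$, observed in [9] after the theorem, is retained.

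REMARK (ii). No moment condition on $\delta_m$ was used, nor any integrability over $J$ of $G_1,\ldots,G_{s-1}$. When $a=-\infty$ the antiderivatives may therefore be conditionally convergent integrals, as they are for the Fourier kernel $\sin m(x-t)/\pi(x-t)$.

REMARK (iii). On a bounded interval the one estimate we have kept loses nothing. There (2) gives, for every $\phi\in W_p^{(s)}(J)$,

$$\int_J\delta_m(x,t)\phi(t)\,dt-\phi(x)=\sum_{k=1}^s(-1)^{k-1}G_k(b)\phi^{(k-1)}(b)+(-1)^s\int_JG_s\phi^{(s)}.$$

The function $\phi^{(s)}\in L^p$ and the $s$ values $\phi^{(k-1)}(b)$ can be prescribed freely. So the supremum of the left side subject to $\|\phi^{(s)}\|_p+\sum_k|\phi^{(k-1)}(b)|\le1$ equals

$$\max\{\|G_s\|_q,\ |G_1(b)|,\ldots,|G_s(b)|\}.$$

Conditions (b) and (c) are thus equivalent to (3) extended to signed functions.

**4. The rate at a single point.** In the local theorem of [9] the variance bound again follows from the bias bound. This allows us to drop the assumption made there that $f$ is bounded.

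DEFINITION 3. A sequence $\{\delta_m\}$ of measurable functions on $\mathbb R$ is of *Fejér type* if $\int\delta_m=1$ and, for some constant $C$,

$$0\le\delta_m(t)\le\frac{Cm}{1+m^2t^2}.$$

THEOREM 2. *Let $\{\delta_m\}$ be of Fejér type and let $0<\lambda<1$. Suppose that $f$ is a density on $\mathbb R$ with $|f(t)-f(0)|=O(|t|^\lambda)$ as $t\to0$. Then, with $m=[n^{1/(1+2\lambda)}]$,*

$$E\Big[\frac1n\sum_{i=1}^n\delta_m(X_i)-f(0)\Big]^2=O\big(n^{-2\lambda/(1+2\lambda)}\big).$$

To see this, observe that for some constant $D$ and all real $t$,

$$|f(t)-f(0)|\le D\big(|t|^\lambda+t^2f(t)\big).\tag{5}$$

On some interval $|t|\le\gamma$ this follows from the hypothesis. Outside that interval the left side is at most $f(0)+f(t)\le f(0)|t/\gamma|^\lambda+(t/\gamma)^2f(t)$. Now integrate (5) against $\delta_m$. Since $t^2\delta_m(t)\le C/m$,

$$|E\delta_m(X_1)-f(0)|\le CD\Big(m^{-\lambda}\int\frac{|u|^\lambda}{1+u^2}\,du+m^{-1}\Big)=O(m^{-\lambda}).$$

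In particular $E\delta_m(X_1)$ is bounded, so $E\delta_m^2(X_1)\le Cm\,E\delta_m(X_1)=O(m)$. The mean square error is then $O(m/n+m^{-2\lambda})$, and the choice of $m$ finishes the proof. ∎

REMARK. Bounding a bias by an absolute moment of the kernel is standard; see [7], Proposition 1.2. Inequality (5) makes that argument available under a local hypothesis. It replaces the division of the line into five ranges in [9].

**5. Asymptotic unbiasedness.** For the last theorem of [9], necessity is proved there by smoothing the signs of the kernels and invoking the Banach–Steinhaus theorem. However, the density sought need only be continuous at one point, and it can be written down directly. The piecewise continuity of the kernels assumed in [9] then becomes unnecessary.

THEOREM 3. *Let $\delta_m\in L^1(\mathbb R)$ be real functions with $\int\delta_m=1$. Suppose that for every $\gamma>0$,*

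$$\int_{|t|>\gamma}|\delta_m|\to0\qquad\text{and}\qquad\sup_{|t|>\gamma}|\delta_m(t)|\to0 .$$

*Then $\int\delta_mg\to g(0)$ for every density $g$ continuous at $0$ if and only if $A=\sup_m\|\delta_m\|_1$ is finite.*

Suppose first that $A<\infty$. For such a density $g$,

$$\int|\delta_m|\,|g-g(0)|\le A\sup_{|t|\le\gamma}|g(t)-g(0)|+\sup_{|t|>\gamma}|\delta_m(t)|+g(0)\int_{|t|>\gamma}|\delta_m|.$$

Letting $m\to\infty$ and then $\gamma\to0$ gives the convergence.

Suppose next that $A=\infty$, so that the numbers $\int\delta_m^+=(1+\|\delta_m\|_1)/2$ are unbounded. Put $\gamma_1=1$. Given $\gamma_j$, choose $m_j\ge j$ to satisfy the first two of the following inequalities, and then $0<\gamma_{j+1}\le\gamma_j/2$ to satisfy the third:

$$\int\delta_{m_j}^+\ge j^2+2,\qquad\int_{|t|>\gamma_j}|\delta_{m_j}|\le1,\qquad\int_{|t|\le\gamma_{j+1}}|\delta_{m_j}|\le1.$$

Let $h(t)=1/j$ if $\gamma_{j+1}<|t|\le\gamma_j$ and $\delta_{m_j}(t)>0$, and let $h(t)=0$ at all other points. Then $0\le h\le1$, $h$ vanishes outside $[-1,1]$, and $h$ is continuous at $0$.

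The set $\gamma_{j+1}<|t|\le\gamma_j$ contributes at least $j$ to $\int\delta_{m_j}h$, and its complement contributes at least $-2$. Hence $\int\delta_{m_j}h\to\infty$. In particular $\int h>0$, and $g=h/\int h$ is a density, continuous at $0$, for which the convergence fails. ∎

REMARK. The sufficiency is the classical argument for approximate identities; for these estimators it is in Watson and Leadbetter [10]. The construction of $h$ is an instance of the gliding hump method, which Lebesgue [2] applied to singular integrals. Sokal [5] discusses the use of that method in elementary proofs of uniform boundedness.

## REFERENCES

[1] DAVIS, P. J. (1963). *Interpolation and Approximation.* Blaisdell, New York.

[2] LEBESGUE, H. (1909). Sur les intégrales singulières. *Ann. Fac. Sci. Toulouse* (3) **1** 25–117.

[3] PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

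[4] ROSENBLATT, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

[5] SOKAL, A. D. (2011). A really simple elementary proof of the uniform boundedness theorem. *Amer. Math. Monthly* **118** 450–452. arXiv:1005.1585.

[6] SUSARLA, V. and WALTER, G. (1981). Estimation of a multivariate density function using delta sequences. *Ann. Statist.* **9** 347–355.

[7] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[8] WAHBA, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* **3** 15–29.

[9] WALTER, G. and BLUM, J. (1979). Probability density estimation using delta sequences. *Ann. Statist.* **7** 328–340.

[10] WATSON, G. S. and LEADBETTER, M. R. (1964). Hazard analysis II. *Sankhyā Ser. A* **26** 101–116.
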